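\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={16cm,23.5cm},centering]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Exact null convergence rates for the Wasserstein and Zolotarev distances to the exponential class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constant X-ray source produces exponential photon interarrival times. Ba\'illo, C\'arcamo and Getman measured departures from this model by normalized Wasserstein and Zolotarev distances and found the limit distributions of their plug-in estimators. We determine how accurate these limits are for $n$ independent observations from an exponential distribution. For both metrics, the Kolmogorov distance to the limit is asymptotic to a positive constant times $n^{-1/2}$, so the rate $1/n$ of the Cram\'er--von Mises statistic cannot be reached. The leading error is a translation caused by the largest observations. Adding $1/(3n)$ to the normalized Wasserstein distance, or $1/n$ to the normalized Zolotarev distance, lowers the error to $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.
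\end{abstract}

\noindent\textit{MSC:} Primary 62E20; secondary 60F05, 62G10, 62G30.

\section{Introduction and motivation}

The variability of an X-ray source helps to reveal its nature. Photons from extragalactic objects tend to arrive at a steady rate, whereas young stars flare. Ba\'illo, C\'arcamo and Getman \cite{BCG} turned this into a classification feature. For each source of the Chandra Orion Ultradeep Project, they computed normalized Wasserstein and Zolotarev distances from the photon interarrival times (PIT) to the exponential class.

To decide whether such a distance is large, one needs its distribution for a constant source. The limit distribution is given in \cite[Corollary 1]{BCG}, where it is also proposed for calibrating tests of exponentiality. Its accuracy is examined there by simulation only. Since sources with as few as 100 PIT enter the analysis, we ask how fast this convergence can be.

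Both statistics are $L^1$ norms of empirical processes. The first-order theory of the empirical $L^1$-Wasserstein distance is due to del Barrio, Gin\'e and Matr\'an \cite{DGM}; see \cite{survey} for later work. The strong approximation of Koml\'os, Major and Tusn\'ady \cite{KMT} places such a norm within $n^{-1/2}$ of its limit, up to logarithms. We know of no sharper bound, and of no lower bound, for the statistics of \cite{BCG}. For smooth even functionals, the term of order $n^{-1/2}$ cancels by symmetry. Thus G\"otze \cite{G79,G84} obtained the rate $1/n$ for the Cram\'er--von Mises statistic and for centered balls in $L^p$ with $p$ even. The same cancellation occurs in the mean of a finite sum of absolute values of centered multinomial contrasts \cite{BE}. One might therefore expect the rate $1/n$ here too.

We prove that, for exponential samples, the exact rate is $n^{-1/2}$, and we identify the constant. We also show that the whole leading error is removed by adding $1/(3n)$ or $1/n$ to the distance. The remainder is then $O(n^{-1+\varepsilon})$, which is beyond the reach of any coupling of the uncorrected statistic with its limit.

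The closest precedent is Smirnov's expansion for the one-sided Kolmogorov statistic \cite{Smirnov}, which amounts to adding $1/(6n)$. Similar shifts appear in Siegmund's corrected diffusion approximations \cite{Siegmund}. Those results concern suprema and rest on boundary crossing identities. For an integral norm, the shift has a different origin: the few longest interarrival times follow a Poisson law, not a Gaussian one.

Section 2 recalls the distances and their limits. Section 3 explains the source of the error and states the results, and Section 4 concludes. All proofs are in the Appendix.

\section{The distances and their null limits}

Let $X,X_1,\dots,X_n$ be independent, with distribution function $G_\mu(x)=1-e^{-x/\mu}$. Write $F_n$ for the empirical distribution function and $\hat\mu$ for the sample mean. The empirical Wasserstein and Zolotarev distances are
\[
\omega_n=\int_0^\infty|F_n-G_{\hat\mu}|,\qquad
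\zeta_n=\int_0^\infty\Big|\int_t^\infty(F_n-G_{\hat\mu})\Big|\dif t .
\]
Their normalized versions are $\bar\omega_n=\omega_n/\hat\mu$ and $\bar\zeta_n=\zeta_n/\hat\mu^2$. We treat both at once, using an index $r\in\{1,2\}$:
\[
\begin{array}{c|cccc}
 & S_n & h_t(x) & A_0f(t) & \theta\\ \hline
r=1 & \sqrt n\,\bar\omega_n & \mathbf 1\{x>t\} & f(t) & 1/3\\
r=2 & \sqrt n\,\bar\zeta_n & (x-t)_+ & \int_t^\infty f & 1
\end{array}
\]
With $p_t=e^{-t}$, we have
\begin{equation}\label{Sn}
S_n=\sqrt n\int_0^\infty\Big|\frac1n\sum_{l=1}^nh_t(X_l/\hat\mu)-p_t\Big|\dif t .
\end{equation}
Let $B$ be a standard Brownian bridge composed with $G_1$, and put
\[
c_t=(t+r-1)e^{-t},\qquad Af(t)=A_0f(t)-c_t\int_0^\infty f .
\]
Let $W$ be a process distributed as $AB$. By \cite[Corollary 1]{BCG}, $S_n$ converges in distribution to $S=\|W\|_1$. We write $H$ for the distribution function of $S$, which depends only on $r$.

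\section{Quantifying the error of the asymptotic distribution}

\subsection{The role of the largest observations}

We first describe the mechanism informally, with $\mu=1$. At a fixed level $t$, the $n^{-1/2}$ correction to the Gaussian approximation is odd, and the absolute value cancels it. When $t$ is near $\log n$, however, the expected number $m=np_t$ of observations above $t$ is bounded. There $\sum_lh_t(X_l)-np_t$ behaves like
\[
L_m=\sum_{l=1}^{\mathcal N_m}h_0(X_l)-m,
\]
where $\mathcal N$ is an independent Poisson process of unit rate. The limit theorem replaces $L_m$ by a normal variable of variance $rm$. The resulting error in the mean absolute value is
\[
D(m)=\E|L_m|-\sqrt{2rm/\pi}.
\]
Integrating over the levels gives
\begin{equation}\label{theta}
\int_0^\infty D(m)\frac{\dif m}{m}=-\frac{\E h_0(X)^3}{3\,\E h_0(X)^2}=-\theta .
\end{equation}
The extreme levels are almost independent of the rest of the integral, so they should translate $S_n$ by $-\theta/\sqrt n$. The main work is to show that nothing else contributes at this order, although the norm is not smooth and the Gaussian approximation deteriorates steadily as $t$ grows.

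\subsection{Second-order large sample behaviour}

\begin{theorem}\label{main}
Let $X_1,\dots,X_n$ be i.i.d.\ exponential and let $r\in\{1,2\}$. Then $H$ has bounded derivatives of all orders and, for every $\varepsilon>0$,
\begin{equation}\label{expansion}
\sup_x\Big|\Prob(S_n\le x)-H\Big(x+\frac{\theta}{\sqrt n}\Big)\Big|=O(n^{-1+\varepsilon}).
\end{equation}
Moreover, $\E S_n=\E S-\theta/\sqrt n+O(n^{-1+\varepsilon})$. Formula \eqref{expansion} also holds with $S_n$ replaced by $\sqrt n\,\omega_n/\mu$ (for $r=1$) or $\sqrt n\,\zeta_n/\mu^2$ (for $r=2$).
\end{theorem}

The theorem covers all four limits in \cite[Corollary 1]{BCG}. Its first consequence is the exact rate.

\begin{corollary}\label{lower}
Under the conditions of Theorem \ref{main}, for every $b\in\mathbb R$,
\[
\lim_{n\to\infty}\sqrt n\,\sup_x\big|\Prob(S_n+b/\sqrt n\le x)-H(x)\big|=|\theta-b|\,\sup_xH'(x).
\]
In particular, the uncorrected statistic converges at the exact rate $n^{-1/2}$. Further, every sequence of couplings of $S_n$ and $S$ satisfies $\liminf_n\sqrt n\,\E|S_n-S|\ge\theta$.
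\end{corollary}

The second consequence is that the asymptotic tests of exponentiality are conservative for large $n$, and that their critical values are easy to correct.

\begin{corollary}\label{size}
Under the conditions of Theorem \ref{main}, fix $\alpha\in(0,1)$ and let $H(x_\alpha)=1-\alpha$. Then $H'(x_\alpha)>0$ and, for every $\varepsilon>0$,
\begin{align*}
\Prob(S_n>x_\alpha)&=\alpha-\theta H'(x_\alpha)/\sqrt n+O(n^{-1+\varepsilon}),\\
\Prob(S_n>x_\alpha-\theta/\sqrt n)&=\alpha+O(n^{-1+\varepsilon}).
\end{align*}
\end{corollary}

The simulations in \cite[Section 4]{BCG} suggested that the null distribution changes little with $n$. Theorem \ref{main} shows that its shape settles faster than its location. At $n=100$, the shift $\theta/\sqrt n$ is $1/30$ for the Wasserstein statistic and $1/10$ for the Zolotarev statistic.

\section{Conclusions}

The two metrics were chosen in \cite{BCG} for the weight they give to extreme values. For exponential samples, those values also hold the convergence rate at $n^{-1/2}$. The corrected distances $\bar\omega_n+1/(3n)$ and $\bar\zeta_n+1/n$, multiplied by $\sqrt n$, follow the same limit laws up to $O(n^{-1+\varepsilon})$. Our lower bound is exact for the original statistics. We have not determined the exact order of the error that remains after the correction.

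\section*{Appendix}

We first collect covariance estimates and construct a coupling. We then show that, at low frequencies, the characteristic function of $S_n$ is affected only through the mean (Lemmas \ref{lin} and \ref{lind}). Next we compute the mean (Lemmas \ref{pois} and \ref{mean}), and finally we bound the high frequencies (Lemma \ref{cramer}).

By scale invariance, take $\mu=1$, and let $n$ be large. Put
\[
\Delta=n^{-1/2},\qquad I=[1/n,\log n],\qquad \|f\|=\|f\|_1+\|f\|_\infty .
\]
In Lemmas \ref{lin} and \ref{lind} we assume $|\tau|\le n$ and write $\bar\tau=1+|\tau|$. The letter $C$ denotes constants that may change from line to line.

Adapting a notation from \cite{EKY}, we write $U\prec v$, or $U=O_\prec(v)$, if $(\E|U|^k)^{1/k}\le C_{k,\varepsilon}n^\varepsilon v$ for all $k\ge1$ and $\varepsilon>0$, uniformly in the other parameters. A quantity is \emph{negligible} if it is $O(n^{-k})$ for all $k$, and an event is negligible if its probability is. If $U\prec v$, then $\{|U|>n^\varepsilon v\}$ is negligible. All variables below have second moments bounded by a power of $n$, so negligible events may be discarded inside expectations.

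Define
\[
\alpha_j(t)=j^{-1/2}\sum_{l\le j}\big(\mathbf 1\{X_l>t\}-p_t\big),\qquad Y(t)=h_t(X)-p_t-c_t(X-1).
\]
Then $Z_n=A\alpha_n$ is $\Delta$ times a sum of $n$ independent copies of $Y$. The processes $Y$ and $W$ are centered and have the same covariance, and $\Cov(Y(t),X)=0$. Let $\rho(t,u)$ be their correlation function, and set
\begin{gather*}
s_t^2=\E Y(t)^2=rp_t-p_t^2-c_t^2,\qquad \beta_t(u)=\E[Y(t)Y(u)]/s_t^2,\\
\nu_t=\max(1,t^{-1/2}),\qquad K(t,u)=1/\max\big(\Delta,\sqrt{1-\rho(t,u)^2}\big).
\end{gather*}
Finally, let $b_t=1/s_t$ for $t<1$ and $b_t=1$ for $t\ge1$. Note that $1\le b_t\le1/s_t$ and $\int_I\nu_t^2\dif t\prec1$.

\begin{lemma}\label{cov}
We have $s_t^2\asymp t^{2r-1}$ on $(0,1]$ and $s_t^2\asymp p_t$ on $[1,\infty)$. For $t,u\in I$ and $y\in\{Y,W\}$:
\begin{enumerate}
\item[(a)] $b_t\,\E[y(t)^2|y(u)|]\le C\nu_ts_ts_u$;
\item[(b)] $|\beta_t(u)|\le s_u/s_t$ and $\|\beta_t\|\prec b_t$;
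\item[(c)] $\int_IK(t,u)\dif u\prec\nu_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\le1$, $Y(t)$ equals $-\mathbf 1\{X\le t\}$ (if $r=1$) or $(t-X)_+$ (if $r=2$), up to $O(t^r)(1+X)$. Since $s_t$ is positive and continuous, this gives its order on $(0,1]$, as well as $\E y(t)^4\le Cs_t^4/t$. For $t\ge1$, the definitions give $s_t^2\asymp p_t$ and $\E y(t)^4\le Cp_t$. Part (a) follows by the Cauchy--Schwarz inequality. So does (b), except for the norm bound when $t\ge1$. That bound follows from $|\E Y(t)Y(u)|\le C(1+t)(1+u)e^{-\max(t,u)}$.

For (c), let $t<u$. Then $s_u^2(1-\rho^2)=\E f(X)^2$, where $f$ is $h_u$ minus a multiple of $h_t$ and an affine function. As $s_u^2\le2p_u$, the norm $F$ of $f$ in $L^2(0,u+1)$ is at most $C\sqrt{1-\rho^2}$. The function $f$ is affine on $(0,t)$, $(t,u)$ and $(u,u+1)$. On such an interval, of length $d$, it is bounded by $2Fd^{-1/2}$. Therefore
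\begin{align*}
1&=f(u+)-f(u-)\le CF\big(1+(u-t)^{-1/2}\big)&&(r=1),\\
1&=f'(u+)-\frac{f(u)-f(t)}{u-t}\le CF\Big(1+\frac{\nu_t}{u-t}\Big)&&(r=2).
\end{align*}
Hence $(1-\rho^2)^{-1/2}\le C\max(\nu_t,\nu_u)/\min(1,|t-u|)$ for all $t\ne u$. It follows that $K\le C\nu_t/\max(\Delta,\min(1,|t-u|))$ for $u\ge t/2$, and $K\le C\nu_u\nu_t^2$ for $u<t/2$. Integration gives (c).
\end{proof}

The theorem of Koml\'os, Major and Tusn\'ady \cite[Theorem 3]{KMT} provides, for each $j$, a coupling with
\[
\Prob\big(\sqrt j\,\|\alpha_j-B\|_\infty>C\log j+x\big)\le Ce^{-x/C},\qquad x\ge0 .
\]
We need a version in which most of $AB$ is exactly independent of the upper tail of the sample.

\begin{lemma}\label{coup}
Let $1\le j\le n$ and $1\le t\le\log n$. There are a coupling of $\alpha_j$ and $B$ and a $\sigma$-field $\mathcal H$ with the following properties, where $\eta=\int_0^\infty B$.
\begin{enumerate}
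\item[(a)] $\|\alpha_j-B\|_\infty+\int_0^\infty(1+u)|\alpha_j-B|\dif u\prec j^{-1/2}$. Hence $\|A\alpha_j-AB\|\prec j^{-1/2}$.
\item[(b)] The variable $\eta$ and the restrictions of $\alpha_j$ and $B$ to $[t,\infty)$ are $\mathcal H$-measurable. Given these restrictions, $\eta$ has a density bounded by $C$.
\item[(c)] $AB=W'+W''$, where $W'$ is independent of $\mathcal H$ and $\|W''\|_1\prec\sqrt{p_t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a pair as in \cite{KMT} and keep only its restrictions to $[t,\infty)$. They generate a $\sigma$-field $\mathcal H_0$, which determines the number $M$ of observations in $[0,t]$. Given $\mathcal H_0$, draw $M$ new observations with distribution function $v(u)=(1-p_u)/(1-p_t)$ on $[0,t]$, coupled as in \cite{KMT} with a standard bridge $B_0$. The conditional law of $B_0$ is fixed, so $B_0$ is independent of $\mathcal H_0$. On $[0,t]$, put
\[
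B^\circ=\sqrt{1-p_t}\;B_0\circ v,\qquad B=B(t)\,v+B^\circ,
\]
and let $B^\circ=0$ beyond $t$. Both $\alpha_j$ and $B$ have the correct laws. Uniformly on $[0,t]$,
\[
\sqrt j\,\alpha_j=\sqrt j\,\alpha_j(t)\,v+\sqrt M\,B_0\circ v+O_\prec(1).
\]
Also $|\sqrt M-\sqrt{j(1-p_t)}|\le C|\alpha_j(t)|\prec1$. This proves the supremum bound in (a), which controls the integral up to $\log^2n$. By Minkowski's inequality, the rest of the integral has negligible moments.

The variable $\eta^\circ=\int B^\circ$ is normal and independent of $\mathcal H_0$. Its variance is $\min_x\E[(X-x)^2;X\le t]\ge1/C$. Since $B^\bullet=B-B^\circ$ is $\mathcal H_0$-measurable, (b) holds with $\mathcal H=\mathcal H_0\vee\sigma(\eta^\circ)$.

The Gaussian residual $W'=AB^\circ-\E(AB^\circ\mid\eta^\circ)$ is independent of $\mathcal H$. What remains is
\[
W''=AB^\bullet+\eta^\circ\Cov(AB^\circ,\eta^\circ)/\operatorname{Var}\eta^\circ .
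\]
As $\Cov(AB,\eta)=\Cov(Y,X)=0$, we have $\Cov(AB^\circ,\eta^\circ)=-\Cov(AB^\bullet,\int B^\bullet)$. Now (c) follows from $\int(1+u)|B^\bullet|\dif u\prec\sqrt{p_t}$.
\end{proof}

\begin{lemma}\label{lin}
We have $S_n-\|Z_n\|_1\prec\Delta$, and
\[
\E S_n-\E\|Z_n\|_1\prec1/n,\qquad \E e^{i\tau S_n}-\E e^{i\tau\|Z_n\|_1}\prec\bar\tau^2/n .
\]
\end{lemma}

\begin{proof}
A change of variable in \eqref{Sn} gives
\[
S_n=\hat\mu^{-r}\sqrt n\int_0^\infty\Big|\frac1n\sum_lh_t(X_l)-\hat\mu^{r-1}e^{-t/\hat\mu}\Big|\dif t .
\]
For $|x|\le1/2$, we have $(1+x)^{r-1}e^{-t/(1+x)}=p_t+xc_t+x^2q(t)+O(|x|^3)$ in $L^1$. Here $q(t)=(t^2/2-t)p_t$ if $r=1$, and $q(t)=t^2p_t/2$ if $r=2$. In both cases $\int|q(t)|/s_t\dif t<\infty$.

Use Lemma \ref{coup} with $j=n$, and let $W=AB$. Since $\hat\mu=1+\Delta\eta+O_\prec(1/n)$,
\[
S_n=(1-r\Delta\eta)\,\|Z_n-\Delta\eta^2q\|_1+O_\prec(1/n),
\]
which proves the first claim. For real $z,y,w$,
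\[
\big||z-y|-|z|+y\sgn w\big|\le2|y|\,\mathbf 1\{|w|\le|z-w|+|y|\}.
\]
Together with $\Prob(|W(t)|\le x)\le x/s_t$, this yields
\[
\E\big|S_n-\|Z_n\|_1-\Delta Q\big|\prec1/n,\qquad Q=-r\eta\|W\|_1-\eta^2\int q\sgn W .
\]
The two differences in the statement therefore equal $\Delta\E Q$ and $i\tau\Delta\E[Qe^{i\tau\|W\|_1}]$, up to the claimed errors. Both expectations vanish, because $Q$ is odd in $B$.
\end{proof}

The next lemma is the central step. Its proof is Lindeberg's replacement argument, with the classical device of smoothing by the Gaussian summands. Lemma \ref{coup} supplies an extra factor $\Delta$ in the cubic term. Write
\[
a=a(\tau)=\E e^{i\tau S},\qquad e_n(t)=\E|Z_n(t)|-\E|W(t)| .
\]

\begin{lemma}\label{lind}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\E e^{i\tau\|Z_n\|_1}-a-i\tau a\,(\E\|Z_n\|_1-\E S)\prec\bar\tau^4/n$.
\item[(b)] $e_n(t)\prec\nu_te^{t/2}/n$ for $t\in I$.
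\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: smoothing and truncation.}
Let $\psi$ be the convolution of $|\cdot|$ with a fixed smooth even density, rescaled to have support in $[-1/n,1/n]$. Then $|\psi'|\le1$, $\psi''\ge0$, $\int\psi''=2$, and $\psi(x)=|x|$ for $|x|\ge1/n$. Put
\[
N(z)=\int_I\psi(z),\qquad \Phi=e^{i\tau N},\qquad \Psi=\Phi-i\tau aN,\qquad R(z)=\int_{\log n}^\infty|z| .
\]
The functional $\Phi$ is even and $|\tau|$-Lipschitz in $L^1$.

Apply Lemma \ref{coup} with $j=n$ and $t=\log n$, and let $f$ be $\alpha_n$ or $B$. Then
\[
\|Af\|_1=N(Af)+R(A_0f)+O_\prec(1/n).
\]
The variable $R(A_0f)$ is $\mathcal H$-measurable and is $O_\prec(\Delta)$. For $f=\alpha_n$, this holds because $\max_lX_l\prec1$ and the number of observations above $\log n$ is binomial with mean one. Moreover, $\Phi(Af)-\Phi(W')$ and $\E\Phi(W')-a$ are $O_\prec(\bar\tau\Delta)$. Expanding $e^{i\tau R}$ to first order and using the independence of $W'$ and $\mathcal H$, we get
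\[
\E e^{i\tau\|Af\|_1}-i\tau a\,\E\|Af\|_1=\E\Psi(Af)+O_\prec(\bar\tau^2/n).
\]
Thus (a) reduces to $\E\Psi(Z_n)-\E\Psi(W)\prec\bar\tau^4/n$.

\medskip\noindent\textit{Step 2: replacement.}
Exchange the copies of $Y$ in $Z_n$ for copies of $W$, one at a time. Stage $j\in\{0,\dots,n-1\}$ involves the processes
\[
Z=z+\sigma W,\qquad z=\kappa A\alpha_j+\vartheta\Delta y,\qquad \kappa^2=\frac jn,\qquad\sigma^2=\frac{n-1-j}n .
\]
Here $0\le\vartheta\le1$, $y$ is a copy of $Y$ or of $W$, and $\alpha_j,W,y$ are independent. We may assume $\|y\|\le\log^4n$, as the complementary event is negligible. Let $\E_y$ denote expectation given $y$. Couple $\alpha_j$ with $B$, independently of $(W,y)$, and set $Z^*=\kappa AB+\sigma W$. Then $Z^*$ is distributed as $\sqrt{1-1/n}\,W$, and $\|Z-Z^*\|\prec\Delta$.

If $U^*$ is centered normal and $U-U^*\prec v$ with $v\ge1/n$, then
\begin{equation}\label{sign}
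\E|\psi'(U)-\psi'(U^*)|\prec\min\big(1,v/\operatorname{sd}U^*\big),
\end{equation}
since the difference vanishes unless $|U^*|\le1/n+|U-U^*|$. Let $\Lambda_f(Z)=\int_I\psi'(Z)f$, which is odd in $Z$. By \eqref{sign},
\begin{equation}\label{Lam}
\E_y|\Lambda_y(Z)-\Lambda_y(Z^*)|\prec\Delta\int_I\frac{|y(u)|}{s_u}\dif u .
\end{equation}
The last integral has mean at most $\log n$.

The derivative of $\Psi$ at $Z$ in the direction $y$ is $i\tau(\Phi(Z)-a)\Lambda_y(Z)$. At $Z^*$ it has mean zero, because $y$ is centered and independent of $Z^*$. By \eqref{Lam}, any single stage therefore costs $O_\prec(\bar\tau^2/n)$. This disposes of $j=0$ and $j=n-1$.

For the other stages, the Taylor terms of orders one and two cancel. The conditional mean of the third derivative is $T=(i\tau)^3T_1+3(i\tau)^2T_2+i\tau T_3$, where
\begin{align*}
T_1&=\E_y[\Phi(Z)\Lambda_y(Z)^3],\\
T_2&=\int_Iy(t)^2\,\E_y[\psi''(Z(t))\,\Phi(Z)\Lambda_y(Z)]\dif t,\\
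T_3&=\int_Iy(t)^3\,\E_y[\psi'''(Z(t))\,(\Phi(Z)-a)]\dif t .
\end{align*}
The cubic term carries a factor $\Delta^3$, and $\sum_{j=1}^{n-2}1/(\kappa\sigma^2)\le Cn\log n$. It is thus enough to prove, uniformly in $\vartheta$, that
\begin{equation}\label{goal}
\E|T|\prec\bar\tau^4\Delta/(\kappa\sigma^2).
\end{equation}
By symmetry, $T_1$ vanishes when $Z$ is replaced by $Z^*$. So \eqref{Lam} gives $\E|T_1|\prec\bar\tau\Delta$.

\medskip\noindent\textit{Step 3: integrating out $W(t)$.}
Fix $t\in I$. The integrands of $T_2$ and $T_3$ do not depend on the coupling, so we may use that of Lemma \ref{coup} at the level $\max(1,t)$. Let $\gamma$ be the density of $\sigma W(t)$, and put $\Pi f=f-f(t)\beta_t$. For $|x|\le1/n$, define
\[
V=x-z(t),\qquad P=\Pi Z+x\beta_t,\qquad V^*=-\kappa AB(t),\qquad P^*=\Pi Z^* .
\]
Then $V-V^*\prec\Delta$ and $\|P-P^*\|\prec\Delta b_t$, and $(V^*,P^*)$ has a symmetric law. The variable $W(t)$ is independent of $(z,\Pi W)$. Hence, for bounded $F$ and $g\in\{\psi'',\psi'''\}$,
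\[
\E_y[g(Z(t))F(Z)]=\int g(x)\,\E_y[\gamma(V)F(P)]\dif x .
\]
Set
\[
J(f)=\E_y[\gamma(V)\Phi(P)\Lambda_f(P)],\qquad J'=\E_y[\gamma'(V)(\Phi(P)-a)] .
\]
Integrating by parts in $x$ for $T_3$, we obtain
\begin{equation}\label{T23}
\begin{split}
T_2&=\int_I\!\int y(t)^2\psi''(x)\,J(y)\dif x\dif t,\\
T_3&=-\int_I\!\int y(t)^3\psi''(x)\,\big(J'+i\tau J(\beta_t)\big)\dif x\dif t .
\end{split}
\end{equation}
Both $J(f)$ and $J'$ vanish when $(V,P)$ is replaced by $(V^*,P^*)$. Note that
\[
\|\gamma\|_\infty\le\frac C{\sigma s_t},\qquad \|\gamma'\|_\infty+\|\gamma''\|_1\le\frac C{\sigma^2s_t^2},\qquad \operatorname{sd}P^*(u)\asymp s_u\sqrt{1-\rho(t,u)^2}.
\]
Replace the three factors of $J(f)$ in turn, using \eqref{sign} for the last one. This gives
\begin{equation}\label{J}
J(f)\prec\frac{\bar\tau\Delta}{\sigma^2s_t^2}\Big(\|f\|_1+s_tb_t\int_I\frac{|f(u)|}{s_u}K(t,u)\dif u\Big).
\end{equation}
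For $f=\beta_t$, the bracket is $O_\prec(b_t\nu_t)$ by Lemma \ref{cov}.

\medskip\noindent\textit{Step 4: the term $J'$.}
We claim that
\begin{equation}\label{Jp}
J'\prec\frac{\bar\tau\Delta b_t}{\kappa\sigma^2s_t^2}.
\end{equation}
Replacing $P$ by $P^*$ causes an error within this bound. By symmetry, it remains to estimate
\begin{equation}\label{rest}
\E_y\big[(\gamma'(V)-\gamma'(V^*))(\Phi(P^*)-a)\big].
\end{equation}
If $|U'-U|\le v$, then $|\gamma'(U')-\gamma'(U)|\le\int_{-v}^v|\gamma''(U+w)|\dif w$. Thus, if $U$ has a density bounded by $L$ and $U'-U\prec v$, then, up to a negligible term,
\begin{equation}\label{dens}
\E_y|\gamma'(U')-\gamma'(U)|\prec Lv/(\sigma^2s_t^2).
\end{equation}
The density of $V^*$ is at most $1/(\kappa s_t)$. This proves \eqref{Jp} for $t<1$.

For $t\ge1$ we must gain a factor $s_t\asymp\sqrt{p_t}$. Let
\[
V^\sharp=x-\vartheta\Delta y(t)-\kappa\big(A_0\alpha_j(t)-c_t\eta\big).
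\]
By Lemma \ref{coup}, $V-V^\sharp\prec c_t\Delta$, and $V^\sharp$ has a density bounded by $C/(\kappa c_t)$. So \eqref{dens} allows us to replace $V$ by $V^\sharp$ in \eqref{rest}. For fixed $y$, both $V^\sharp$ and $V^*$ are $\mathcal H$-measurable.

By Lemmas \ref{cov}(b) and \ref{coup}(c), both $P^*$ and $Z^*$ are within $O_\prec(\sqrt{p_t})$ of $\kappa W'+\sigma W$ in $L^1$. This last process is independent of $\mathcal H$. Since $\E\Phi(Z^*)-a\prec\bar\tau\Delta$ and $\Delta\le\sqrt{p_t}$, it follows that
\[
\E\big(\Phi(P^*)-a\mid\mathcal H\big)\prec\bar\tau\sqrt{p_t}.
\]
Now condition on $\mathcal H$ in \eqref{rest}, and apply \eqref{dens} with $U=V^*$ and $U'=V^\sharp$. The result is $O_\prec(\bar\tau\sqrt{p_t}\,\Delta/(\kappa\sigma^2s_t^3))$, which proves \eqref{Jp}.

\medskip\noindent\textit{Step 5: conclusion.}
Insert \eqref{J} and \eqref{Jp} in \eqref{T23} and average over $y$. Lemma \ref{cov}(a) and (c) give
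\[
\E|T_2|+\E|T_3|\prec\frac{\bar\tau^2\Delta}{\kappa\sigma^2}\int_I\nu_t^2\dif t .
\]
This proves \eqref{goal}, and hence (a).

For (b), make the same replacements in the function $\psi(Z(t))$. By \eqref{sign}, the two end stages cost $O_\prec(1/n)$. In the other stages, \eqref{dens} and $\E\gamma'(V^*)=0$ give
\[
\E_y\psi'''(Z(t))=-\int\psi''(x)\,\E_y\gamma'(V)\dif x\prec\frac{\Delta}{\kappa\sigma^2s_t^3}.
\]
By Lemma \ref{cov}(a), $\E|y(t)|^3/s_t^3\le C\nu_te^{t/2}$. Summing over $j$ proves (b).
\end{proof}

\begin{lemma}\label{pois}
For $t>0$, the difference $d_n(t)=\sqrt n\,e_n(t)-D(np_t)$ satisfies
\begin{equation}\label{dn}
|d_n(t)|\le C\big(\sqrt n\,(1+t)p_t+np_t^2\big).
\end{equation}
Moreover, $D(m)=O(m^{-1/2+\varepsilon})$ as $m\to\infty$ for every $\varepsilon>0$, and \eqref{theta} holds.
\end{lemma}

\begin{proof}
By lack of memory, $\sum_lh_t(X_l)$ is a sum of a binomial $(n,p_t)$ number of independent copies of $h_0(X)$. This number can be coupled with a Poisson variable of the same mean, with mean absolute difference at most $np_t^2$. Also $c_t\E|\sum_l(X_l-1)|\le c_t\sqrt n$ and $|s_t-\sqrt{rp_t}|\le p_t+c_t$. This proves \eqref{dn}.

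For large $m$, take $n=\lceil m^4\rceil$ and $t=\log(n/m)$. Then \eqref{dn} and Lemma \ref{lind}(b) give the decay of $D$. As $D(m)=O(\sqrt m)$ near zero, the integral in \eqref{theta} converges absolutely.

The L\'evy process $-L$ is centered and has no positive jumps. Its Laplace exponent is
\[
\ell(y)=\E\big(e^{-yh_0(X)}-1+yh_0(X)\big)=\tfrac r2\,y^2\big(1-\theta y+O(y^2)\big),\qquad y\downarrow0 .
\]
Its first passage times $\mathcal T_x$ satisfy $\E e^{-\ell(y)\mathcal T_x}=e^{-xy}$ for $x,y>0$. They also satisfy Kendall's identity, $m\,\Prob(\mathcal T_x\in\mathrm dm)\dif x=x\,\Prob(-L_m\in\mathrm dx)\dif m$; see \cite[Chapter VII, Theorem 1 and Corollary 3]{Bertoin}. Since $\E|L_m|=2\E(-L_m)_+$, these two facts give
\[
\int_0^\infty e^{-\ell(y)m}D(m)\frac{\dif m}m=\frac2y-\sqrt{\frac{2r}{\ell(y)}}=-\theta+O(y).
\]
Letting $y\downarrow0$ proves \eqref{theta}.
\end{proof}

\begin{lemma}\label{mean}
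We have $\E\|Z_n\|_1-\E S=-\theta\Delta+O_\prec(1/n)$.
\end{lemma}

\begin{proof}
By Lemma \ref{pois}, $\int_0^\infty D(np_t)\dif t=\int_0^nD(m)\dif m/m=-\theta+O_\prec(\Delta)$. It suffices to show that $\int_0^\infty d_n\prec n^\delta\Delta$ for each fixed $\delta\in(0,1/4)$.

Take a smooth partition of unity $\chi_k(t)=\chi_0(t-k)$, $k\in\mathbb Z$, with $\chi_0\ge0$ supported in $[-1,1]$. On $(0,1/n)$ we have $|d_n|\le C\sqrt n$. On $[1/n,\delta\log n+1]$ we use Lemma \ref{lind}(b) and the decay of $D$. Beyond $(1-\delta)\log n-1$ we use \eqref{dn}. The integral of $|d_n|$ over these three ranges is $O_\prec(n^\delta\Delta)$. It remains to prove
\begin{equation}\label{mid}
\int\chi_kd_n\prec\Delta,\qquad\delta\log n\le k\le(1-\delta)\log n .
\end{equation}

Put $m=np_t$. Let $M(\lambda,c)=e^{i\lambda}-1$ if $r=1$, and $M(\lambda,c)=i\lambda/(1-i\lambda(1-c))$ if $r=2$. Direct integration gives $\E e^{i\lambda L_m}=e^{mg(\lambda)}$, with $g(\lambda)=M(\lambda,0)-i\lambda$, and
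\begin{equation}\label{phi}
\varphi_t(\lambda):=\E e^{i\lambda Y(t)}=\frac{e^{i\lambda(c_t-p_t)}}{1+i\lambda c_t}\Big(1+p_te^{-i\lambda tc_t}M(\lambda,c_t)\Big).
\end{equation}
The identity $|x|=\frac2\pi\int_0^\infty(1-\cos\lambda x)\lambda^{-2}\dif\lambda$ yields
\begin{equation}\label{four}
d_n(t)=\frac2\pi\int_0^\infty\operatorname{Re}\Big\{\big[e^{-ns_t^2\lambda^2/2}-\varphi_t(\lambda)^n\big]-\big[e^{-rm\lambda^2/2}-e^{mg(\lambda)}\big]\Big\}\frac{\dif\lambda}{\lambda^2}.
\end{equation}
Let $w_k=e^{-k}\log^2n$. Extend \eqref{phi} to complex $t$ with $|t-k|\le2$. Suppose that $\lambda$ is complex with $|\lambda|\le1/2$, or real with $|\lambda|\le10e^{k/2}$. Then $\lambda tc_t=o(1)$, $M$ is bounded, and $M(\lambda,c_t)=M(\lambda,0)+O(|c_t|)$. Taking logarithms in \eqref{phi},
\begin{equation}\label{log}
n\log\varphi_t(\lambda)=m\big[g(\lambda)+O\big((1+|\lambda|)^2w_k\big)\big].
\end{equation}
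We split \eqref{four} at a small constant $\lambda_0>0$.

\medskip\noindent\textit{The range $\lambda\le\lambda_0$.}
For real $t$, write each of $n\log\varphi_t(\lambda)$ and $mg(\lambda)$ as $-v\lambda^2/2+R+i\Theta$, with $R,\Theta$ real and $v\asymp m$ the corresponding variance. The real parts are even and the imaginary parts are odd. Cauchy's estimates therefore give $R=O(m\lambda^4)$ and $\Theta=O(m\lambda^3)$. By \eqref{log}, the two values of $v$, $R$ and $\Theta$ differ by $O(w_km)$, $O(w_km\lambda^4)$ and $O(w_km\lambda^3)$, respectively.

Apply the mean value theorem to $e^{-v\lambda^2/2}(1-e^R\cos\Theta)$ as a function of $(v,R,\Theta)$. It shows that the real part in \eqref{four} is $O(w_km\lambda^4e^{-m\lambda^2/C})$. This range thus contributes $O(w_km^{-1/2})\prec\Delta$.

\medskip\noindent\textit{The range $\lambda>\lambda_0$.}
The two Gaussian terms are negligible, since $m\ge n^\delta/e$ on the support of $\chi_k$. For $\lambda>10e^{k/2}$, formula \eqref{phi} gives
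\[
|\varphi_t(\lambda)|\le(1+2p_t)(1+36p_t)^{-1/2}\le e^{-p_t},
\]
so $\varphi_t(\lambda)^n$ is negligible as well.

The remaining terms oscillate in $t$. They have the form $e^{f(t)}$, where $f=mg(\lambda)$, or $f=n\log\varphi_t(\lambda)$ with $\lambda\le10e^{k/2}$. In this range $|g(\lambda)|\asymp\lambda$, and the error in the bracket of \eqref{log} is $o(\lambda)$. By Cauchy's estimates in $t$, on the support of $\chi_k$ we have
\[
|f'|\ge ne^{-k}\lambda/C,\qquad|f^{(l)}|\le C_l\,ne^{-k}\lambda\quad(l\ge1).
\]
Also $|e^f|\le1$ there. Integrating by parts $l$ times gives $|\int\chi_ke^f|\le C_l(n^\delta\lambda)^{-l}$. Hence this range contributes a negligible amount to $\int\chi_kd_n$, and \eqref{mid} follows.
\end{proof}

For the high frequencies, we use the standard method of conditioning until a sum of independent variables is left.

\begin{lemma}\label{cramer}
For each $\varepsilon\in(0,1)$, $\sup_{|\tau|\ge n^\varepsilon}|\E e^{i\tau S_n}|$ is negligible.
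\end{lemma}

\begin{proof}
The vector with coordinates $U_l=X_l/\hat\mu$ is uniform on the simplex $\{U_l\ge0,\ \sum U_l=n\}$. We have $S_n=\|\hat Z\|_1$, where
\begin{equation}\label{Zhat}
\begin{split}
\hat Z(t)&=\Delta\sum_l\big(h_t(U_l)-p_t\big)\\
&=\hat\mu^{1-r}A_0\alpha_n(\hat\mu t)+\sqrt n\,\big(\hat\mu^{1-r}e^{-\hat\mu t}-e^{-t}\big).
\end{split}
\end{equation}
Let $\delta=\varepsilon/20$, $w=n^{-5\delta}$ and $t_0=3\delta\log n$. Cover $[0,t_0]$ by consecutive cells of length $w$. Given cells $\Gamma,\Gamma'$, possibly equal, call a pair $(U_{2l-1},U_{2l})$ \emph{good} if it lies in $\Gamma\times\Gamma'$ and its sum is within $w/2$ of the sum of the two midpoints. Outside a negligible event:
\begin{enumerate}
\item[(i)] $S_n\ge n^{-\delta}$;
\item[(ii)] $\int_{t_0}^\infty|\hat Z|\le n^{-\delta}/4$;
\item[(iii)] $\hat Z$ oscillates by at most $n^{-2\delta}$ on each closed cell;
\item[(iv)] every $(\Gamma,\Gamma')$ has at least $n^{1-16\delta}/C$ good pairs.
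\end{enumerate}

For (i), note that the integrals of $W$ over $k$ disjoint bounded intervals have a nondegenerate normal law. Indeed, no nontrivial combination of the corresponding integrals of $h_t(x)$ is affine in $x$. So $\Prob(S\le x)\le C_kx^k$ for all $k$, and Lemmas \ref{coup} and \ref{lin} give (i).

By \eqref{Zhat} and Lemma \ref{coup}(a), the integral in (ii) is $O_\prec(e^{-t_0/2})$. With the Brownian modulus of continuity, they also show that the oscillations in (iii) are $O_\prec(\sqrt w)$.

For (iv), use $\hat\mu-1\prec\Delta$. Outside a negligible event, a pair is good whenever $X_{2l-1}$ and $X_{2l}$ are within $w/8$ of the respective midpoints. The number of such pairs is binomial, with mean at least $nw^2e^{-2t_0}/C$. Chernoff's bound and a union bound give (iv).

Call a cell positive if $\hat Z\ge2n^{-2\delta}$ at its left endpoint, and negative if $\hat Z\le-2n^{-2\delta}$ there. If $r=1$, select the first positive cell $\Gamma$ and the first negative cell $\Gamma'$. If $r=2$, let $\Gamma=\Gamma'$ be the first cell of either kind. Under (i)--(iii) these cells exist, where for $r=1$ we also use $\int\hat Z=0$. By (iii), $\hat Z$ has constant sign on each of them.

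Now fix $(\Gamma,\Gamma')$. Let $\mathcal F$ be generated by the indices of its good pairs, the sums of those pairs, and all the other coordinates. The density on the simplex is constant. Hence, given $\mathcal F$, the good pairs are independent and equal $(u_l+\xi_l,u_l'-\xi_l)$, with $u_l,u_l'$ known. Here $\xi_l$ is uniform on a centered interval of length between $w/2$ and $w$, and $u_l=u_l'$ if $\Gamma=\Gamma'$.

The $\xi_l$ do not affect $\hat Z$ outside the interiors of the two cells. Thus the event that $(\Gamma,\Gamma')$ is selected and has enough good pairs belongs to $\mathcal F$. On this event, whenever (iii) holds,
\[
S_n=S'+2\Delta\sum_l\xi_l\quad(r=1),\qquad S_n=S'\pm\Delta\sum_l\xi_l^2\quad(r=2),
\]
where $S'$ and the sign are $\mathcal F$-measurable. If $\xi$ is uniform on $[-1,1]$, then $|\E e^{i\lambda\xi^r}|\le e^{-\min(1,\lambda^2)/C}$. For $|\tau|\ge n^{20\delta}$, the conditional characteristic functions of the right-hand sides are therefore bounded by
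\[
\exp\big(-n^{1-16\delta}\min(1,\tau^2w^4/n)/C\big)\le\exp(-n^{4\delta}/C).
\]
Summing over the disjoint selection events proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The expansion of the mean follows from Lemmas \ref{lin} and \ref{mean}. Let $a_n(\tau)=\E e^{i\tau(S_n+\theta\Delta)}$ and fix $\varepsilon\in(0,1)$. Lemmas \ref{lin}, \ref{lind} and \ref{mean} give
\begin{equation}\label{cf}
|a_n(\tau)-a(\tau)|\le C_\varepsilon(1+|\tau|)^4n^{-1+\varepsilon},\qquad|\tau|\le n .
\end{equation}
For large $|\tau|$, take $n=\lfloor|\tau|^{1/\varepsilon}\rfloor$. Then \eqref{cf} and Lemma \ref{cramer} show that $|a(\tau)|\le C_\varepsilon|\tau|^{5-1/\varepsilon}$. So $a$ decays faster than every power, and $H$ has bounded derivatives of all orders.

Esseen's inequality \cite[Section XVI.3]{Feller} states that
\[
\sup_x|\Prob(S_n+\theta\Delta\le x)-H(x)|\le\frac1\pi\int_{-n}^n\frac{|a_n(\tau)-a(\tau)|}{|\tau|}\dif\tau+\frac{24\sup H'}{\pi n}.
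\]
For $|\tau|\le1/n$, the integrand is bounded, because the first moments are. By \eqref{cf}, the range $1/n\le|\tau|\le n^\varepsilon$ contributes $O(n^{-1+5\varepsilon}\log n)$. The rest is negligible by Lemma \ref{cramer} and the decay of $a$. As $\varepsilon$ is arbitrary, \eqref{expansion} follows.

The unnormalized statistics equal $\hat\mu^rS_n$, and $\hat\mu$ is independent of $S_n$. The first two moments of $\hat\mu^{-r}-1$ are $O(1/n)$. Hence
\begin{align*}
\Prob(\hat\mu^rS_n\le x)&=\E H(x\hat\mu^{-r}+\theta\Delta)+O(n^{-1+\varepsilon})\\
&=H(x+\theta\Delta)+O\big(x^2/n+n^{-1+\varepsilon}\big).
\end{align*}
We use this for $|x|\le n^{\varepsilon/2}$. Monotonicity covers the other $x$, since $S\ge0$ and $1-H(n^{\varepsilon/2})$ is negligible.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{lower} and \ref{size}]
By \eqref{expansion} and Taylor's formula, uniformly in $x$,
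\[
\Prob(S_n+b\Delta\le x)-H(x)=(\theta-b)\Delta H'(x)+O(n^{-1+\varepsilon}).
\]
This gives the limit in Corollary \ref{lower} and both formulas in Corollary \ref{size}. The bound for couplings follows from $\E|S_n-S|\ge|\E S_n-\E S|$. Finally, Gaussian measures are log-concave \cite{Borell}, so $\log H$ is concave. If $H'(x_\alpha)$ were zero, then $x_\alpha$ would maximize $H$, contradicting $H(x_\alpha)<1$.
\end{proof}

\end{document}
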